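# Approximation Guarantees for Jointly Convex Bregman Divergence Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustering has a natural convex relaxation whenever the Bregman divergence is jointly convex, but no guarantee has been known for this class. Even for KL divergence, the best dimension-free approximation ratio for $t$ points is $O(\log t)$. We show that joint convexity alone allows a better one. For every such divergence, including the von Neumann divergence, we approximate the best $d$-clustering within $O(\sqrt{\log t\log\log t})$ in randomized polynomial time. The algorithm uses $(1+\delta)d$ clusters for the sum of divergences, for any fixed $\delta>0$, and at most $d$ clusters for their maximum. For hard and soft joint clustering with a free number of clusters, it achieves cost $O(\log\log t)\cdot(\mathrm{OPT}+1)$. No assumption is made on the dimension, curvature or separation of the data. The main tool is a procedure that rounds a penalized form of the relaxation $D_F(X,MX)$ one column at a time.

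## 1 Introduction

Bregman divergences give a common language for clustering in exponential families (Banerjee et al., 2005). The alternating algorithms for these models work for every divergence, but their approximation theory is much narrower. Most guarantees require the divergence to lie within a bounded factor of a quadratic on the data (Ackermann et al., 2010; Lucic et al., 2016). This excludes sparse distributions and low-rank matrices. The survey of Blömer et al. (2016) reports no approximation algorithm for general divergences.

The main exception is KL divergence. Chaudhuri & McGregor (2008) compared it with the Hellinger distance and obtained ratio $O(\log t)$ for $t$ points, for both the sum and the maximum of the divergences. We know of no later dimension-free improvement. The sum objective is APX-hard (Cicalese & Laber, 2018).

Convex relaxation offers a more general route. Cheng et al. (2013) wrote the clustering cost as $D_F(X,MX)$, where $M$ is a normalized equivalence matrix. They observed that this is convex in $M$ for *jointly convex* divergences, and they relaxed $M$ to the set of Peng & Wei (2007). Their evidence for the quality of the rounded solutions was experimental. They left open whether joint convexity makes the clustering problem itself approximable.

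They also left soft clustering for future work. With a free number of components, that problem is convex but infinite dimensional. Lashkari & Golland (2007) restrict its centers to data points, and Nowozin & Bakir (2008) generate centers through a nonconvex subproblem. Certified algorithms have been developed for Gaussian mixtures (Polyanskiy & Sellke, 2025; Gupta & Mukherjee, 2026). For KL divergence the problem is the information bottleneck, which is NP-hard (Bruno & Vaccaro, 2026).

We give guarantees for every jointly convex divergence, with constants that do not depend on the divergence.

- For the sum of divergences, we obtain ratio $O(\delta^{-1}\sqrt{\log t\log\log t})$ with $(1+\delta)d$ clusters (Theorem 8), and $O(\log t)$ with $d$ clusters (Proposition 6).
- For the maximum divergence, we obtain ratio $O(\sqrt{\log t\log\log t})$ with $d$ clusters (Theorem 9).
- For hard and soft joint clustering, we obtain cost $O(\log\log t)\cdot(\mathrm{OPT}+1)$ (Theorem 11).

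The proofs never use coordinates. They therefore cover matrix divergences, and in particular the grouping of quantum states with minimum loss of Holevo information. Without joint convexity, no polynomial ratio is achievable (Proposition 10).

The key observation is that averaging the rows of $M$ over an unknown good cluster barely increases $D_F(X,MX)$. So if a stronger quadratic penalty on $M$ raises the cost substantially, those rows must overlap. Sampling a column then discards much of the data while keeping part of the cluster. The plan of shrinking an ambient set faster than a hidden one comes from Bhaskara et al. (2010), and it also resembles correlation rounding (Raghavendra & Tan, 2012). The later stages use standard filtering (Lin & Vitter, 1992) and greedy covering (Halperin & Karp, 2005).

## 2 Background

The data $X=(x_1,\dots,x_t)'$ lie in a relatively open convex set $\Omega\subseteq\mathbb R^n$. Repeated points are counted separately. The function $F$ is strictly convex and $C^2$ on $\Omega$, and

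$$D(x,y)=D_F(x,y)=F(x)-F(y)-\langle x-y,\nabla F(y)\rangle .$$

For a probability vector $v$ on points, write $\mu(v)=\sum_y v_y\,y$. Write $\mu_P$ for the mean of a set $P$. Expanding the definition gives, for every $c$,

$$\sum_y v_yD(y,c)=\sum_y v_yD(y,\mu(v))+D(\mu(v),c). \tag{1}$$

We use $\log$ for base 2. "With high probability" means with probability $1-O(1/t)$.

**Generative models.** Let $\operatorname{cost}(P)=\sum_{x\in P}D(x,\mu_P)$. *Hard conditional* clustering minimizes the total cost over partitions into at most $d$ parts. We call the optimum $\mathrm{OPT}_d$. The cost of a partition equals $D_F(X,MX)$, where $M$ averages within each part. The *radius* version minimizes $\max_i\min_j D(x_i,c_j)$ over $d$ centers. We assume there are more than $d$ distinct points.

The *hard joint* and *soft joint* objectives are

$$\frac1t\sum_{P}\Big(\operatorname{cost}(P)+|P|\ln\frac{t}{|P|}\Big)
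\qquad\text{and}\qquad
-\frac1t\sum_{i}\ln\sum_c\pi_c\,e^{-D(x_i,c)} . \tag{2}$$

They range over all partitions and all finite mixtures $\pi$, respectively.

A set $C$ of data points is a **$\rho$-cluster** if some $c^*\in\Omega$ has $D(x,c^*)\le\rho$ for all $x\in C$. Every subset of a $\rho$-cluster is a $\rho$-cluster.

**Jointly convex divergences.** Except in §4.2, we assume that $D$ is jointly convex. Examples are the Mahalanobis, KL, Bernoulli and von Neumann divergences, and the further matrix divergences of Pitrik & Virosztek (2015). In one dimension the condition is that $1/F''$ be concave (Bauschke & Borwein, 2001). Hence the Itakura–Saito and Bose–Einstein divergences, although listed by Cheng et al. (2013), are not covered.

Our algorithms use real arithmetic and evaluate $F$ and $\nabla F$. No bound depends on the distance of the data from the boundary of $\Omega$. If $F$ is continuous up to the boundary, then boundary data such as pure states can be moved slightly toward the mean. This changes the cost of every partition by an arbitrarily small amount.

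**Layers.** Define the Jensen difference

$$J(x,y)=F(x)+F(y)-2F\big(\tfrac{x+y}2\big)=D\big(x,\tfrac{x+y}2\big)+D\big(y,\tfrac{x+y}2\big).$$

When $x$ is fixed, write $c^s=c+s(x-c)$. Put

$$h_k(x,c)=2^kJ(c,c^{2^{-k}}),\qquad D_j(x,c)=\sum_{k=0}^{j-1}h_k(x,c).$$

**Lemma 1.** *The following hold for all points of $\Omega$.*

*(a) $J$ is jointly convex. Also $J(x,y)\le D(x,c)+D(y,c)$, and $J(x,z)\le 2J(x,y)+2J(y,z)$.*

*(b) $J(x,c)=h_0(x,c)\ge h_1(x,c)\ge\dots\ge0$, and $\sum_{k\ge0}h_k(x,c)=D(x,c)$.*

*(c) $D\big(x,\,2^{-j}a+(1-2^{-j})b\big)\le D(x,a)+D_j(x,b)\le D(x,a)+jJ(x,b)$.*

*(d) $h_k(x,a)\le4h_k(x,c)+2^{k+3}J(a,c)$.*

*(e) Suppose $p-q=\lambda(a-b)$ and $\frac{p+q}2=\theta\frac{a+b}2+(1-\theta)z$, with $\theta\in(0,1]$. Then $J(p,q)\le 2\lambda^2J(a,b)/\theta$.*

*Proof.* (a) Convexity is inherited from $D$, and the first inequality follows from (1). Let $p=\frac{x+y}2$, $q=\frac{y+z}2$ and $c=\frac{p+q}2$. By (1),

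$$J(x,z)\le D(x,c)+2D(y,c)+D(z,c)=J(x,y)+J(y,z)+2J(p,q).$$

Joint convexity gives $2J(p,q)\le J(x,y)+J(y,z)$.

(b) The map $s\mapsto J(c,c^s)$ is convex and vanishes at $0$, which gives monotonicity. Set $\phi_k=2^k(F(c^{2^{-k}})-F(c))$. Then $h_k=\phi_k-\phi_{k+1}$ and $\phi_k\to\langle\nabla F(c),x-c\rangle$, so the sum telescopes to $D(x,c)$.

(c) Let $\theta=2^{-j}$ and $c=\theta a+(1-\theta)b$. By (1) and the same telescoping,

$$\theta D(x,c)+(1-\theta)D(b,c)=\theta D_j(x,b)+D(\theta x+(1-\theta)b,\,c).$$

The last term is at most $\theta D(x,a)$ by joint convexity.

(d) Apply (a) along the path $a,c,c^s,a^s$ with $s=2^{-k}$, and use $J(c^s,a^s)\le J(c,a)$.

(e) Let $Q_z(w)=w'\nabla^2F(z)w$. This is the limit of $2D(z+\eta w,z)/\eta^2$ as $\eta\to0$, so it is jointly convex in $(z,w)$. In particular,

$$Q_{\theta a+(1-\theta)b}(w)\le\theta Q_a(w/\theta)=Q_a(w)/\theta. \tag{3}$$

With $m=\frac{p+q}2$ and $w=\frac{p-q}2$, Taylor's formula gives $J(p,q)=\int_{-1}^1(1-|s|)Q_{m+sw}(w)\,ds$. Convexity in the base point bounds this below by $Q_m(w)$, and (3) bounds it above by $2Q_m(w)$. Therefore

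$$J(p,q)\le\tfrac{\lambda^2}2Q_m(a-b)\le\tfrac{\lambda^2}{2\theta}Q_{(a+b)/2}(a-b)\le\tfrac{2\lambda^2}{\theta}J(a,b).\qquad\square$$

The proof of (a) is the tensorization argument for $\Phi$-entropies (Latała & Oleszkiewicz, 2000). For the von Neumann entropy, $\sqrt J$ is even a metric (Virosztek, 2021).

For probability vectors $v$ and $\nu>0$, let $\chi_\nu(v)=\sum_yv_y^2/\nu_y$. The next lemma says that a reweighting with small $\chi_\nu$ cannot be a much better center than $\mu(\nu)$.

**Lemma 2.** *Let $S$ be a finite set with $J\le\sigma$ on $S\times S$, and let $x\in S$. If $v,\nu$ are probability vectors on $S$ with $\chi_\nu(v)\le2^U$ for an integer $U\ge1$, then*

$$D(x,\mu(\nu))\le24\,D(x,\mu(v))+(U+64)\sigma .$$

*Proof.* By convexity, $J\le\sigma$ on the convex hull of $S$. Write $c=\mu(v)$ and $\mu=\mu(\nu)$. Fix $k\ge1$, and put $s=2^{-k}$ and $\theta=2^{-U-2k-1}$.

The set $\{y:v_y>2^{U+2k}\nu_y\}$ has $v$-mass at most $s^2$. Let $a$ be the mean of $v$ conditioned on its complement. Convexity gives $J(a,c)\le s^2\sigma$, so Lemma 1(d) gives

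$$h_k(x,a)\le4h_k(x,c)+8s\sigma .$$

The conditioned weights are at most $\nu/\theta$. Hence $\mu=\theta a+(1-\theta)b$ for some $b$ in the hull.

Let $p=\theta a^s+(1-\theta)b$. Joint convexity gives $J(\mu,p)\le\theta J(a,a^s)=\theta s\,h_k(x,a)$. Next, $\mu^{\theta s}-p=\theta s(1-\theta)(a-b)$. Both $\mu^{\theta s}$ and $p$ are convex combinations of $a,b,x$ with weight at least $\theta/2$ on each of $a$ and $b$. So Lemma 1(e) gives $J(p,\mu^{\theta s})\le2\theta s^2\sigma$. By Lemma 1(a),

$$h_{3k+U+1}(x,\mu)=\frac{J(\mu,\mu^{\theta s})}{\theta s}\le2h_k(x,a)+4s\sigma\le8h_k(x,c)+20\cdot2^{-k}\sigma .$$

Bound each of the first $U+4$ layers of $D(x,\mu)$ by $\sigma$. Group the remaining layers in threes, use monotonicity, and sum over $k\ge1$. $\square$

## 3 Rounding the Relaxation

The relaxation of Cheng et al. (2013) minimizes $D_F(X,MX)$ over row-stochastic $M$ with $0\preceq M\preceq I$ and $\operatorname{tr}M\le d$. Its value alone can be a poor lower bound. For squared Euclidean distance with $X=I$ and $d=t-1$, the optimum is $1$. However, $M=I-\frac1{t-1}(I-\frac1t\mathbf{11}')$ is feasible and has value $\frac1{t-1}$.

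We keep the objective but use it to search for centers. The spectral constraints imply $\|M\|_F^2\le d$. We replace them by a weighted quadratic penalty, imposed at several strengths at once.

### 3.1 Optimization

Fix $\rho>0$, an integer $\Lambda\ge512$, and $\epsilon\in(0,1/32]$ such that

$$\ell_0:=\lceil\epsilon^{-1}\log\Lambda\rceil\le\Lambda .$$

Define *levels* $\ell_i=\ell_{i-1}+\lceil\epsilon\ell_{i-1}\rceil$, stopping at the first $\ell_m>\Lambda$. Then $m=O(\ell_0)$ and $\ell_m\le2\Lambda$, so there are at most $2\Lambda$ levels.

Let $S$ be a set of $N$ data points with $J\le8\rho$ on $S\times S$. Let $u$ be uniform on $S$, and let $\mathcal V$ be the set of probability vectors $v\ge u/2$. We use one matrix $M^\ell$ per level, with rows $M^\ell_x$, and solve

$$\min_{\nu\in\mathcal V,\ M^\ell_x\in\mathcal V}\ \sum_{\ell}\sum_{x\in S}\Big[D\big(x,\mu(M^\ell_x)\big)+\rho\,2^{-\ell}\chi_\nu(M^\ell_x)\Big]. \tag{4}$$

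This program is convex. On its domain $\chi_\nu\le2N$, and by Lemma 1(c) each divergence is at most $8\rho\lceil\log2N\rceil$. The ellipsoid method therefore finds a solution within $\rho$ of optimal in polynomial time (Grötschel et al., 1988).

We then minimize exactly over $\nu$, keeping the matrices fixed. With $a_y=\sum_{\ell,x}2^{-\ell}(M^\ell_{xy})^2$, the minimizer is $\nu_y=\max\{1/(2N),\lambda\sqrt{a_y}\}$ for a normalizing constant $\lambda$.

---

**Algorithm 1** Column rounding, with inputs $x_0,\rho,\Lambda,\epsilon$

1. Set $S=\{x:J(x,x_0)\le2\rho\}$.
2. Repeat steps 3–6 at most $\Lambda+1$ times, then return $x_0$.
3. Solve (4) on $S$ as above.
4. With probability $1/2$, return $\mu(\nu)$.
5. Draw $i\in\{1,\dots,m\}$ and $j\in\{1,\dots,2\Lambda\}$ uniformly, and draw $y\sim\nu$.
6. Replace $S$ by $\{x\in S:M^{\ell_i}_{xy}\ge2^{j-1}\nu_y\}$. If this set is empty, return $x_0$.

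---

By Lemma 1(a), any two points in the hull of the initial set have $J\le8\rho$. The output lies in that hull. The initial set also contains every $\rho$-cluster that contains $x_0$.

**Theorem 3.** *There is an absolute constant $K$ with the following property. Let $C$ be a $\rho$-cluster contained in the initial set $S$, with $|C|\ge2^{-\Lambda}|S|$. With probability at least $2^{-3\Lambda-1}$, the output $c$ of Algorithm 1 satisfies*

$$\big|\{x\in C:D(x,c)\le K\ell_0\rho\}\big|\ \ge\ 2^{-20\epsilon\Lambda-1}|C| .$$

The proof has four parts. The first three concern a single round, in which $C\subseteq S$ and $|C|\ge2^{-\Lambda}N$. Rescale $F$ so that $\rho=1$. Write $\chi=\chi_\nu$ for the computed $\nu$, and write $\mathbb E_C$ for the average over $x\in C$. Define

$$G_\ell(x)=\min_{v\in\mathcal V}\big[D(x,\mu(v))+2^{-\ell}\chi(v)\big],\qquad g_\ell=\mathbb E_C\,G_\ell(x).$$

Each computed row attains $G_\ell(x)$ up to an additive $1$. Otherwise, replacing that row would improve (4) by more than $1$.

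**1. Rows and columns are spread out.** Let $v=M_x^\ell$. Replacing $v$ by $(v+\nu)/2$ lowers $\chi$ by $\frac34(\chi(v)-1)$. By Lemma 1(c), it raises the divergence by at most $8$. Hence $\frac34\,2^{-\ell}(\chi(v)-1)\le9$, and

$$\chi(M^\ell_x)\le2^{\ell+4}. \tag{5}$$

It follows that $\sum_za_z/\nu_z\le32N\Lambda$. Let $e_y$ be the point mass at $y$. First-order optimality of $\nu$ in the direction of $(u+e_y)/2\in\mathcal V$ gives $a_y/\nu_y^2\le2\sum_za_z/\nu_z$. Thus, for every level $\ell$ and column $y$,

$$\sum_{x\in S}\big(M^\ell_{xy}/\nu_y\big)^2\le2^{\ell+6}N\Lambda . \tag{6}$$

**2. Either the center is good or the rows overlap.** Let $u_C$ be uniform on $C$. The row $v=(u+u_C)/2$ has $\chi(v)\le2N/|C|\le2^{\ell_m}$. It also has $D(x,\mu(v))\le D(x,\mu_C)+8$. Since $\mathbb E_CD(x,\mu_C)\le1$, we get $g_{\ell_m}\le10$.

Suppose first that $g_{\ell_{i-1}}\le g_{\ell_i}+3$ for every $i$. Then at least half of $C$ has $G_{\ell_0}(x)\le20+6m$. Each such $x$ has a row $v$ with

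$$D(x,\mu(v))\le20+6m,\qquad\chi(v)\le(20+6m)2^{\ell_0}.$$

Lemma 2 gives $D(x,\mu(\nu))\le K\ell_0$ for an absolute constant $K$. We call such a round *final*.

Otherwise, there are consecutive levels $\ell<\ell'$ with $g_\ell>g_{\ell'}+3$. Let $\bar v=\mathbb E_CM^{\ell'}_x\in\mathcal V$. By (1) and joint convexity,

$$\mathbb E_CD(x,\mu(\bar v))=\mathbb E_CD(x,\mu_C)+D(\mu_C,\mu(\bar v))\le1+\mathbb E_CD\big(x,\mu(M^{\ell'}_x)\big)\le g_{\ell'}+2 .$$

Using $\bar v$ as the row of every $x\in C$ at level $\ell$ shows that $g_\ell\le g_{\ell'}+2+2^{-\ell}\chi(\bar v)$. Therefore

$$\chi(\bar v)>2^\ell . \tag{7}$$

**3. Overlap yields many useful columns.** Assume (7), and put $E=2^{\epsilon\ell}$. Then $E\ge\Lambda\ge512$ and $2^{\ell'}\le2E\,2^\ell$. Let

$$r_x(y)=M^{\ell'}_{xy}/\nu_y,\qquad\bar r(y)=\mathbb E_C\,r_x(y).$$

Under $y\sim\nu$, the variable $\bar r$ has mean $1$ and second moment greater than $2^\ell$. Values below $2^{\ell-1}$ contribute at most $2^{\ell-1}$ to this second moment. By (6),

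$$\bar r(y)^2\le2^{\ell'+6}\Lambda N/|C|\le2^{4\Lambda}.$$

So for some integer $j\in[\ell-1,2\Lambda]$, the set $T=\{y:2^j\le\bar r(y)<2^{j+1}\}$ contributes at least $2^{\ell-1}/(2\Lambda)$. Put $\tau=2^j$ and $U=2j-\ell$. Then $U\ge\ell/2$, and

$$\nu(T)\ge\frac{2^\ell}{16\Lambda\tau^2}\ge E^{-2}2^{-U}.$$

By (5),

$$\sum_y\nu_y\,\mathbb E_C\,r_x(y)^2\le2^{\ell'+4}\le E^22^{\ell}/2 .$$

Markov's inequality gives a set $T'\subseteq T$ with $\nu(T')\ge\nu(T)/2$ on which $\mathbb E_C\,r_x(y)^2\le E^4\tau^2$.

Fix $y\in T'$, and let $S'=\{x\in S:r_x(y)\ge\tau/2\}$. Since $\bar r(y)\ge\tau$, we have $\mathbb E_C[r_x(y)\mathbf 1_{x\in S'}]\ge\tau/2$. Cauchy–Schwarz gives the first bound below, and (6) gives the second:

$$|C\cap S'|\ge\frac{|C|}{4E^4}\ge E^{-5}|C|,\qquad|S'|\le\frac{2^{\ell'+8}\Lambda N}{\tau^2}\le E^32^{-U}N. \tag{8}$$

The algorithm continues, selects $\ell'$ and $j$, and draws $y\in T'$ with probability at least

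$$\frac12\cdot\frac1{(2\Lambda)^2}\cdot\frac{E^{-2}2^{-U}}2\ \ge\ E^{-5}2^{-U}. \tag{9}$$

**4. Iteration.** Let $\varphi=\log(|S|/|C|)\in[0,\Lambda]$, and note that $E\le2^{2\epsilon U}$. In the event (9), replace $C$ by the $1$-cluster $C\cap S'$. By (8), $\varphi$ falls by at least

$$U-16\epsilon U\ge U/2\ge1 .$$

The event has probability at least $2^{-3U/2}$, and it retains at least a fraction $2^{-10\epsilon U}$ of $C$.

Along such events, a final round is reached within $\Lambda+1$ rounds. In a final round, the algorithm returns $\mu(\nu)$ with probability $1/2$, and this center serves half of the current cluster. By induction on $\lfloor\varphi\rfloor$, the algorithm serves a fraction $2^{-20\epsilon\varphi-1}$ of $C$ with probability at least $2^{-3\varphi-1}$. This proves Theorem 3. $\square$

### 3.2 Tightness

Take $\Lambda\approx\log t$ and $\epsilon\approx\sqrt{\log\Lambda/\Lambda}$. With probability $t^{-O(1)}$, Theorem 3 then serves a fraction $2^{-O(R)}$ of any $\rho$-cluster within distance $O(R\rho)$, where $R=\sqrt{\log t\log\log t}$. The exponent $1/2$ in this statement cannot be improved, whatever the running time.

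**Proposition 4.** *Measure KL divergence in bits, and fix an integer $g\ge2$. For infinitely many $t$, there are $t$ distributions with the following property. For every random center $c$, there is a $(\log g)$-cluster $C$ such that, with probability at least $1-t^{-g/16}$, at most a fraction $e^{-\sqrt{\log t}/8}$ of $C$ lies within $\sqrt{\log t}/4$ of $c$.*

*Proof.* Let $\ell\ge16$, $q=2^\ell\ge g$ and $t=q^\ell$. Identify $x\in[q]^\ell$ with the uniform distribution on $\{(j,x_j):j\le\ell\}$. Choose independent uniform $g$-subsets $A_j\subseteq[q]$. Then $C=\prod_jA_j$ is a $(\log g)$-cluster.

Fix $c$, and let $c_j$ be its conditional distribution on block $j$. The chain rule gives

$$D(x,c)\ge\frac1\ell\sum_j\log\frac1{c_j(x_j)} .$$

Call a value *heavy* in block $j$ if $c_j$ gives it mass at least $q^{-1/2}$. Each block has at most $\sqrt q$ heavy values. A point with $D(x,c)\le\ell/4$ has at least $\ell/2$ heavy coordinates.

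The probability that at least a quarter of the $\ell g$ chosen values are heavy is at most $2^{\ell g}q^{-\ell g/8}\le t^{-g/16}$. If fewer are heavy, Hoeffding's inequality bounds the fraction of such points in $C$ by $e^{-\ell/8}$. Average over $c$ and fix the choice of $C$. $\square$

## 4 Conditional Generative Clustering

### 4.1 Case 1: Jointly Convex Bregman Divergence

In this subsection, set

$$\Lambda=\lceil\log t\rceil,\qquad R=\lceil\sqrt{\Lambda\log\Lambda}\rceil,\qquad\epsilon=R/\Lambda .$$

We may assume that $t$ exceeds an absolute constant, since bounded instances can be handled by enumerating partitions. The conditions of §3.1 then hold, with $\ell_0\le R$.

Theorem 3 finds centers for small pieces of a cluster. These centers can be combined at a logarithmic price.

**Lemma 5.** *Let $P$ be a set of data points, $b\in\Omega$, and $w$ a finitely supported distribution on $\Omega$. Suppose each $x\in P$ is given a point $a_x$ with $w(a_x)\ge2^{-j}$, for an integer $j\ge0$. Then*

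$$\operatorname{cost}(P)\le\sum_{x\in P}D_\Lambda(x,a_x)+6(j+2)\sum_{x\in P}\Big[J(x,b)+\mathbb E_{a\sim w}J(a,b)\Big].$$

*Proof.* Use the center $c=\frac12\mu_P+\frac12\mu(w)$. Put $a'_x=2^{-\Lambda}x+(1-2^{-\Lambda})a_x$. Lemma 1(c) gives $D(x,a_x')\le D_\Lambda(x,a_x)$.

With $\theta=2^{-j-2}$, we can write $c=\theta a_x'+(1-\theta)b'$. Here $b'$ is a mixture of the points that make up $c$, each with at most twice its weight in $c$. Lemma 1(c) gives

$$D(x,c)\le D_\Lambda(x,a_x)+(j+2)J(x,b').$$

By Lemma 1(a),

$$J(x,b')\le4J(x,b)+\frac2{|P|}\sum_{y\in P}J(y,b)+2\,\mathbb E_{a\sim w}J(a,b).$$

Sum over $x$, and recall from (1) that the mean is the best center. $\square$

A first consequence extends the guarantee of Chaudhuri & McGregor (2008) to the whole class.

**Proposition 6.** *A partition into at most $d$ parts with cost $O(\log t)\,\mathrm{OPT}_d$ can be computed in polynomial time.*

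*Proof.* In each optimal cluster $P$, take the point $b$ that minimizes $D(b,\mu_P)$. By Lemma 1(a), these points form a $d$-median solution for $J$ with cost at most $2\,\mathrm{OPT}_d$.

The $d$-median problem has a polynomial-time constant-factor approximation for any symmetric distance that obeys the triangle inequality up to a constant factor (Charikar et al., 2002; Mettu & Plaxton, 2003). Apply it to $J$. For each resulting part, use Lemma 5 with $j=0$ and $w$ concentrated on its median. The cost is at most $\Lambda+12$ times the $J$-cost. $\square$

For $\rho>0$, let $\mathcal L_\rho$ consist of the outputs of $t^5$ independent runs of Algorithm 1 from each data point.

**Lemma 7.** *Fix a nonempty $\rho$-cluster $C$. With probability at least $1-te^{-t/16}$, there is a set $A\subseteq\mathcal L_\rho$ of at most $2^{21R}$ centers with the following properties. Every $x\in C$ has some $a\in A$ with $D(x,a)\le KR\rho$. Moreover, $J(x,a)\le8\rho$ for all $x\in C$ and $a\in A$.*

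*Proof.* Split the runs from one point $x_0\in C$ into $t$ batches of size $t^4$. The part of $C$ left unserved by the centers chosen from earlier batches is a $\rho$-cluster, and it is independent of the next batch.

If this part is nonempty, Theorem 3 applies to it. Except with probability $e^{-t/16}$, some center in the batch serves a fraction $2^{-20R-1}$ of it. Choose that center. After at most $2^{20R+1}\ln t+1\le2^{21R}\le t$ batches, no point remains. $\square$

#### 4.1.1 Sum of Divergences

**Theorem 8.** *For every $\delta\in(0,1]$, a randomized polynomial-time algorithm finds, with high probability, a partition into at most $(1+\delta)d$ parts with cost*

$$O\big(\delta^{-1}\sqrt{\log t\log\log t}\big)\cdot\mathrm{OPT}_d .$$

By Proposition 6, we may assume $\delta\ge1/\Lambda$. We set up a linear program, bound its value, and round it.

**1. The linear program.** Let $B$ be the cost found by Proposition 6. Let $\mathcal R$ be the set of powers of two in $[B/t^2,2tB]$, and let $\mathcal L=\bigcup_{\rho\in\mathcal R}\mathcal L_\rho$.

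A *facility* $i$ consists of a data point $b_i$ and a scale $r_i\in\mathcal R$. Its *options* are the pairs $(i,a)$ with $a\in\mathcal L\cup\{b_i\}$ and $J(a,b_i)\le2^{3R}r_i$. The price of an option for a point $x$ is

$$\kappa_{xia}=r_i+J(x,b_i)+D_\Lambda(x,a)/R .$$

Minimize $\sum\kappa_{xia}z_{xia}$ over variables in $[0,1]$, subject to

$$\sum_iy_i\le d,\quad\sum_ay_{ia}\le2^{22R}y_i,\quad z_{xia}\le y_{ia},\quad\sum_az_{xia}\le y_i,\quad\sum_{i,a}z_{xia}=1. \tag{10}$$

**2. Its value is $O(\mathrm{OPT}_d)$ with high probability.** Consider an optimal cluster $P$, and write $e_x=D(x,\mu_P)$. Let $r$ be the least element of $\mathcal R$ that is at least the average of the $e_x$. Choose $b\in P$ with $e_b\le r$, and open the facility $(b,r)$. Lemma 1 gives $J(x,b)\le e_x+r$ and $J(b,\mu_P)\le r$.

For each $\rho=r,2r,\dots,2^{2R}r$, apply Lemma 7 to $\{x\in P:e_x\le\rho\}$. Open the resulting centers as options, together with $b$ itself. There are at most $2^{22R}$ of them, and each has $J(a,b)\le2^{2R+3}r\le2^{3R}r$. Every point with $e_x\le2^{2R}r$ now has an option of price $O(e_x+r)$.

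A point with $e_x>2^{2R}r$ uses the option $a=b$. Lemma 1(b) gives $h_R(x,\mu_P)\le e_x/R$, so Lemma 1(d) gives

$$h_R(x,b)\le4e_x/R+2^{R+3}r\le12e_x/R .$$

Since $\Lambda\le R^2$,

$$D_\Lambda(x,b)\le R\,J(x,b)+\Lambda\,h_R(x,b)=O(Re_x).$$

This point therefore also pays $O(e_x+r)$. Finally, $\sum_P|P|\,r\le2\,\mathrm{OPT}_d+2B/t=O(\mathrm{OPT}_d)$.

**3. Rounding.** Solve (10). Let $\kappa_x=\sum_{i,a}\kappa_{xia}z_{xia}$ and $\eta=\delta/4$. For each $x$, discard the options of price greater than $\kappa_x/\eta$. The remaining options have $z$-mass at least $1-\eta$.

Process the points in order of increasing $\kappa_x$. If $x$ has remaining mass at least $\eta$ on facilities that are already claimed, do nothing. Otherwise, $x$ becomes an *owner* and claims every unclaimed facility on which it has positive remaining mass. These facilities have total $y$-mass at least $1-2\eta$. Since each $y_i\le1$, they can be split greedily into *groups* whose $y$-mass lies in $[1-2\eta,3]$.

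There are at most $d/(1-2\eta)\le(1+\delta)d$ groups. Every facility $i$ claimed by an owner $o$ satisfies

$$r_i+J(o,b_i)\le\kappa_o/\eta. \tag{11}$$

Every point $x$ has remaining mass at least $\eta$ on groups whose owners have $\kappa_o\le\kappa_x$.

Select each option of a claimed facility independently, with probability $\min\{1,3\eta^{-1}y_{ia}\ln t\}$. Except with probability $t^{-3}$, a given point $x$ has a selected remaining option $(i,a_x)$ in one of those groups. Assign $x$ to that group. By (10) and a Chernoff bound, with high probability every group has at most $2^{23R}$ selected options.

Consider a group with owner $o$. Let $w$ give weight $2^{-26R}$ to the center of each selected option, and give the remaining weight to $o$. Lemma 1(a) and (11) show that

$$\mathbb E_{a\sim w}J(a,o)\le2\kappa_o/\eta .$$

Each point $x$ assigned to the group has $\kappa_o\le\kappa_x$, and also

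$$J(x,o)\le4\kappa_x/\eta,\qquad D_\Lambda(x,a_x)\le R\kappa_x/\eta .$$

Apply Lemma 5 with $b=o$ and $j=26R$. The total cost is $O(R/\eta)\sum_x\kappa_x=O(R/\delta)\,\mathrm{OPT}_d$. $\square$

#### 4.1.2 Maximum Divergence

For the radius objective, no additional clusters are needed.

**Theorem 9.** *A randomized polynomial-time algorithm finds, with high probability, at most $d$ centers whose radius is $O(\sqrt{\log t\log\log t})$ times the optimum.*

*Proof.* Let $\rho^*$ be the optimal radius, and let $\sigma$ be the largest value of $J$ within an optimal cluster. Lemma 1(a) and (c) give $\sigma/2\le\rho^*\le\Lambda\sigma$. We try all values $\rho=2^kJ(x,x')$ with $0\le k\le\lceil\log\Lambda\rceil+1$ and keep the best output. We may therefore assume $\rho^*<\rho\le2\rho^*$.

Choose a maximal set of *anchors* among the data with pairwise $J>2\rho$. Each optimal cluster contains at most one anchor. Attach each cluster to the anchor it contains, if there is one. Otherwise attach it to an anchor within $J$-distance $2\rho$ of one of its points. Every anchor receives at least one cluster.

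Introduce variables $m_b\ge1$ for the anchors $b$, and $y_{ba}\ge0$ for $a\in\mathcal L_\rho$ with $J(a,b)\le20\rho$. Say that $a$ *serves* $x$ if $D(x,a)\le KR\rho$ and $J(x,a)\le8\rho$. Require

$$\sum_bm_b\le d,\qquad\sum_ay_{ba}\le2^{21R}m_b,\qquad\sum_{b}\ \sum_{a\text{ serves }x}y_{ba}\ge1\quad\text{for all }x .$$

By Lemma 7, this system is feasible with high probability: take $m_b$ to be the number of clusters attached to $b$.

Solve the system, and select each pair $(b,a)$ independently with probability $\min\{1,3y_{ba}\ln t\}$. With high probability, every point is served by a selected center, and each anchor $b$ has at most $2^{22R}\lfloor m_b\rfloor$ selected centers. Split these into at most $\lfloor m_b\rfloor$ groups of size at most $2^{22R}$, and output the mean of each group.

If $a$ serves $x$, then every center in the group of $a$ is within $J$-distance $O(\rho)$ of $x$. By Lemma 1(c), the mean $c$ of that group has $D(x,c)\le KR\rho+22R\cdot O(\rho)$. $\square$

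### 4.2 Case 2: Arbitrary Bregman Divergence

The same conclusions fail for general divergences, even smooth separable ones.

**Proposition 10.** *Let $F(x)=\sum_e\sqrt{1+x_e^2}$, and fix $\gamma>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm approximates $\mathrm{OPT}_d$ within a factor $\alpha=2^{\operatorname{poly}(t)}$, even with $t^{1-\gamma}d$ clusters.*

*Proof.* Given a graph on $t$ vertices, use one point per vertex and one coordinate per edge. Put $A=(\alpha+1)t^3$. In each coordinate, the two endpoints have values $A$ and $-A$, and all other points have value $0$.

Since $|z|\le\sqrt{1+z^2}\le|z|+1$, the cost of a partition is within $t^3$ of $2A$ times the number of edges inside its parts. If the graph is $d$-colorable, an $\alpha$-approximate partition must therefore be a proper coloring. Trying every $d$ approximates the chromatic number within $t^{1-\gamma}$, which is NP-hard (Zuckerman, 2007). $\square$

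## 5 Joint Generative Clustering

The cluster prior charges for additional clusters through their entropy. We can therefore use Theorem 3 with constant $\epsilon$ and avoid merging. Let $\mathrm{HARD}$ and $\mathrm{SOFT}$ be the infima of the two objectives in (2).

**Theorem 11.** *A randomized polynomial-time algorithm finds, with high probability, a partition whose hard joint cost is $O(\log\log t)\cdot(\mathrm{SOFT}+1)$.*

The means and frequencies of a partition form a mixture whose soft cost is at most the hard cost of the partition. Thus $\mathrm{SOFT}\le\mathrm{HARD}$, and the theorem gives the stated guarantee for both problems.

*Proof.* We first show that $\mathrm{HARD}\le2\,\mathrm{SOFT}+O(1)$. Given a mixture, let $\xi$ be a uniform data point and let $Z$ be its posterior component. The soft cost is at least $I(\xi;Z)+\mathbb E\,D(\xi,c_Z)$.

The strong functional representation lemma (Li & El Gamal, 2018) provides a variable $W$ independent of $\xi$, such that $Z$ is a function of $(\xi,W)$ and

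$$H(Z\mid W)\le I(\xi;Z)+\ln(1+I(\xi;Z))+O(1).$$

Fixing the best value of $W$ gives the required partition.

The algorithm is greedy. At each step, it runs Algorithm 1 afresh with $\epsilon=1/32$, from every data point, for every power of two $\rho\in[1,2t]$ and every integer $\Lambda\in[512,512+\lceil\log t\rceil]$. Each run is repeated $2^{3\Lambda+1}t$ times. The candidates are these outputs and the data points.

The algorithm chooses a candidate $c$ and a nonempty set $P$ of unassigned points to minimize the price

$$\max_{x\in P}D(x,c)+\ln(t/|P|).$$

This can be done by sorting the points for each $c$. The set $P$ becomes a cluster, and each of its points pays the price. The hard joint cost is at most the average payment.

Fix an optimal hard partition, and let $e_x$ be the divergence of $x$ from its cluster mean. Let $i(x)\ge0$ be the least integer with $e_x\le2^{i(x)}$, so that $2^{i(x)}\le2e_x+1$. Refine the partition according to $i(x)$. Each resulting part $A$ is a $2^i$-cluster, where $i$ is its common index.

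Suppose $k\ge1$ points of $A$ are unassigned at some step. If $2^i\le2t$, apply Theorem 3 to them with $\Lambda=512+\lceil\log(t/k)\rceil$. Except with probability $e^{-t}$, some candidate serves at least $2^{-\Lambda}k$ of them within $O(2^i\log\log t)$. The price at that step is then at most

$$O(2^i\log\log t)+2\ln(t/k)+O(1). \tag{12}$$

If $2^i>2t$, a singleton has price $\ln t$, so (12) still holds.

Order the points of $A$ by their time of assignment. The $k$-th point from the end pays at most (12), and $\sum_{k\le|A|}\ln(t/k)\le|A|\ln(et/|A|)$. The average payment is therefore at most

$$O(\log\log t)\,\mathbb E\,2^{i(x)}+2H'+O(1),$$

where $H'$ is the entropy of the refined partition.

The entropy of $i(x)$ is at most $\mathbb E(i(x)+1)\ln2\le\mathbb E\,2^{i(x)}$. So $H'$ exceeds the entropy of the optimal partition by at most $2\,\mathbb E\,e_x+1$. The average payment is thus $O(\log\log t)(\mathrm{HARD}+1)$, and the first paragraph completes the proof. $\square$

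## 6 Conclusion

Joint convexity, which makes $D_F(X,MX)$ a convex objective, also gives sublogarithmic approximation guarantees for clustering. The same algorithms apply to vectors, distributions and density matrices.

Three limitations remain. For the sum objective with exactly $d$ clusters, we prove only ratio $O(\log t)$. Proposition 4 shows that the rounding theorem is nearly optimal, but it is not a hardness result for clustering. Finally, the constants and polynomial running times are large, so a practical version of column rounding would need further work.

## References

Ackermann, M., Blömer, J., & Sohler, C. (2010). Clustering for metric and nonmetric distance measures. *ACM Trans. Algorithms*.

Banerjee, A., Merugu, S., Dhillon, I., & Ghosh, J. (2005). Clustering with Bregman divergences. *JMLR*.

Bauschke, H., & Borwein, J. (2001). Joint and separate convexity of the Bregman distance. In *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*.

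Bhaskara, A., Charikar, M., Chlamtáč, E., Feige, U., & Vijayaraghavan, A. (2010). Detecting high log-densities. *STOC*.

Blömer, J., Lammersen, C., Schmidt, M., & Sohler, C. (2016). Theoretical analysis of the $k$-means algorithm: a survey. arXiv:1602.08254.

Bruno, R., & Vaccaro, U. (2026). The information bottleneck and the privacy funnel are NP-hard. arXiv:2610.22272.

Charikar, M., Guha, S., Tardos, É., & Shmoys, D. (2002). A constant-factor approximation algorithm for the $k$-median problem. *JCSS*.

Chaudhuri, K., & McGregor, A. (2008). Finding metric structure in information theoretic clustering. *COLT*.

Cheng, H., Zhang, X., & Schuurmans, D. (2013). Convex relaxations of Bregman divergence clustering. arXiv:1309.6823.

Cicalese, F., & Laber, E. (2018). Information theoretical clustering is hard to approximate. arXiv:1812.07075.

Grötschel, M., Lovász, L., & Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.

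Gupta, P., & Mukherjee, S. (2026). Certified algorithms for Gaussian location mixture NPMLEs via discretized gradient flows. arXiv:2611.19882.

Halperin, E., & Karp, R. (2005). The minimum-entropy set cover problem. *Theoretical Computer Science*.

Lashkari, D., & Golland, P. (2007). Convex clustering with exemplar-based models. *NIPS*.

Latała, R., & Oleszkiewicz, K. (2000). Between Sobolev and Poincaré. *Geometric Aspects of Functional Analysis*.

Li, C. T., & El Gamal, A. (2018). Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Information Theory*.

Lin, J.-H., & Vitter, J. (1992). Approximation algorithms for geometric median problems. *Information Processing Letters*.

Lucic, M., Bachem, O., & Krause, A. (2016). Strong coresets for hard and soft Bregman clustering with applications to exponential family mixtures. *AISTATS*.

Mettu, R., & Plaxton, C. G. (2003). The online median problem. *SIAM J. Computing*.

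Nowozin, S., & Bakir, G. (2008). A decoupled approach to exemplar-based unsupervised learning. *ICML*.

Peng, J., & Wei, Y. (2007). Approximating $k$-means-type clustering via semidefinite programming. *SIAM J. Optimization*.

Pitrik, J., & Virosztek, D. (2015). On the joint convexity of the Bregman divergence of matrices. arXiv:1405.7885.

Polyanskiy, Y., & Sellke, M. (2025). Nonparametric MLE for Gaussian location mixtures: certified computation and generic behavior. arXiv:2503.20193.

Raghavendra, P., & Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*.

Virosztek, D. (2021). The metric property of the quantum Jensen–Shannon divergence. *Advances in Mathematics*.

Zuckerman, D. (2007). Linear degree extractors and the inapproximability of max clique and chromatic number. *Theory of Computing*.
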